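# Relaxation and Replica Symmetry in the Autonomous Flow for Mean-Field Spin Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** MacLaurin introduced an autonomous PDE for the joint distribution of the spins and fields in $M$ replicas of a mean-field spin glass. We ask whether its flow $\Phi_t$ can sustain a state with broken replica symmetry. We work with symmetric connections and Glauber rates. The initial law has finite entropy and second moment, an invertible overlap matrix and a symmetric spin-field correlation matrix. We prove that the flow dissipates an explicit free energy and converges to a single fixed point. The fixed points correspond to the critical points of the Sherrington–Kirkpatrick functional with $M$ replicas, and the stable ones to its local maxima. At zero external field, every local maximum is replica symmetric up to signs, for every $M$ and every temperature. The same holds in a field when the overlaps are non-negative. The classical theorem of this kind concerns only the global maximum. At zero field we list all stable fixed points: the bifurcation is continuous for $M=2$ and discontinuous for $M\ge3$. Finally, $\Phi_t$ is the large $N$ limit of a Glauber dynamics whose connections are redrawn, conditionally on the fields, at every flip.

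## 1 Introduction

This paper determines the long-time behavior of the flow introduced by MacLaurin [1] for the Sherrington–Kirkpatrick (SK) spin glass. That flow is a nonlinear PDE for the distribution of the spins and fields at a typical site, in $M$ replicas with common connections. Replicas were included in the hope that bifurcations of the flow would reveal the glassy phase. A numerical bifurcation for $M=2$ is reported in [1, Remark 2.5].

With two replicas there is only one overlap, so there is no replica symmetry to break. With more replicas the flow has fixed points whose overlap matrices have a block structure, as in Parisi's theory. It is natural to ask whether any such state is stable. We prove that at zero external field none is, whatever the temperature and the number of replicas.

The answer has a dynamical half and a static half. The dynamical half is an H-theorem for the flow, which reduces stability to a property of a function $\phi$ of the overlap matrix. This turns out to be the function whose maximum gives the growth rate of the $M$-th moment of the SK partition function. The static half is a classification of the *local* maxima of $\phi$. Two replicas with different overlap profiles produce two directions of increase, one supported on the event that their spins agree and one on the event that they disagree. The second-order condition leaves room for only one.

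We next review earlier work. Van Hemmen and Palmer [2], using an argument of Lieb, proved that the global maximum of $\phi$ is replica symmetric. Talagrand [3] extended the resulting formula to real moments of order at least one. Lieb's argument replaces one row of the overlap matrix by another. This is not a small perturbation, so it does not exclude metastable states. De Almeida and Thouless [4] computed the Hessian, but only at replica symmetric points. Sherrington [5] found that the transition is of first order when there are more than two replicas. We know of no earlier classification of the local maxima.

Closed equations for the spin-field distribution go back to Horner (see [6]) and to Laughton, Coolen and Sherrington [7]. The latter showed formally, in the limit of zero replicas, that the equilibrium replica equations give stationary states. For the flow of [1], convergence and stability have not, to our knowledge, been studied. Even the non-degeneracy of the overlap matrix was left open [1, Remark 2.4].

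We also identify a particle system whose limit is the flow. With frozen connections, the known limiting descriptions have memory [8, 9, 10]. We erase this memory by redrawing, at each flip, the part of the connection matrix that the current fields do not determine. We do not use the convergence theorem for frozen connections stated in [1]. In fact our results contradict it at low temperature (Remark 2.6).

*Notation.* Let $\mathcal E=\{-1,1\}$, and let $\mathcal P$ be the set of probability measures on $\mathcal E^M\times\mathbb R^M$ with finite second moment. Integrals over this space include the sum over $\mathcal E^M$. We write $d_W$ for the 1-Wasserstein distance, $\mathcal H(\cdot|\cdot)$ for relative entropy, and $|\cdot|$ for the Euclidean or Frobenius norm. The vector $\sigma[i]$ is $\sigma$ with its $i$-th sign reversed, and $f^{[i]}(\sigma,x)=f(\sigma[i],x)$. Under $\nu\otimes\mathcal N(A\sigma,K)$, the spin $\sigma$ has law $\nu$, and given $\sigma$ the field $x$ is Gaussian with mean $A\sigma$ and covariance $K$. Constants $C$ may change from line to line.

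## 2 Outline of model and main results

Fix $M\ge1$, an inverse temperature $\beta>0$ and an external field $h\in\mathbb R$. The Glauber rates are
$$c_i(\sigma,x)=\big(1+e^{2\beta\sigma^i(x^i+h)}\big)^{-1}.$$
For $\xi\in\mathcal P$, define the $M\times M$ matrices
$$K=\mathbb E^\xi[\sigma\sigma^T],\quad \upsilon=\mathbb E^\xi[x\sigma^T],\quad L_{il}=\mathbb E^\xi[c_i\sigma^i\sigma^l],\quad \kappa_{il}=\mathbb E^\xi[c_i\sigma^ix^l].$$
Let $D$ be the diagonal part of $L$, and let $\Lambda$ be the smallest eigenvalue of the overlap matrix $K$. If $\Lambda>0$, put $H=K^{-1}$ and $B=H\upsilon H$. We attach a superscript $\xi$ or a subscript $t$ to these quantities when needed. For symmetric connections, the equation of [1] is
$$\partial_tp=\sum_i\big\{(c_ip)^{[i]}-c_ip+2L_{ii}\partial_i^2p\big\}-\nabla\cdot(mp),\qquad m=-2LHx+2(LB-\kappa H)\sigma. \tag{2.1}$$
The coefficients are evaluated at the measure with density $p$. We write $\mathcal L^\xi$ for the corresponding generator.

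A *solution* is a $d_W$-continuous path $\xi_t$, with locally bounded second moment and $\Lambda_t>0$, that satisfies (2.1) against Schwartz test functions. Let $\mathcal P_*$ consist of those $\mu\in\mathcal P$ for which:

- $\mu$ has a density $p$ with $\int p\log p<\infty$;
- $K$ is invertible;
- $\upsilon$ is symmetric.

The last condition is automatic for fields generated by a symmetric matrix. Independent spins with law $\nu$, chosen independently of the connections, lead to the initial law $\nu\otimes\mathcal N(0,K)$. This belongs to $\mathcal P_*$ whenever $K$ is invertible.

### 2.1 Fixed points and their stability

Let $\mathcal Q$ be the affine space of symmetric $M\times M$ matrices with unit diagonal. For $Q\in\mathcal Q$, define a probability measure on $\mathcal E^M$ and the *replica functional* by
$$\nu_Q(\sigma)=\frac1{Z(Q)}\exp\Big(\frac{\beta^2}2\sigma^TQ\sigma+\beta h\sum_i\sigma^i\Big),\qquad \phi(Q)=\log Z(Q)-\frac{\beta^2}4|Q|^2 .$$
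A matrix $Q$ is a critical point of $\phi$ on $\mathcal Q$ exactly when $Q=\mathbb E^{\nu_Q}[\sigma\sigma^T]$. It is then positive definite, and we put
$$\pi_Q=\nu_Q\otimes\mathcal N(\beta Q\sigma,Q).$$
A fixed point $\pi$ is *stable* if for every $\epsilon>0$ there is $\delta>0$ such that $\mu\in\mathcal P_*$ and $\mathcal H(\mu|\pi)<\delta$ imply $\sup_t\mathcal H(\Phi_t\mu|\pi)<\epsilon$.

**Theorem 2.1.**

(i) For each $\mu\in\mathcal P_*$ there is a unique solution $(\Phi_t\mu)_{t\ge0}$ started at $\mu$. It stays in $\mathcal P_*$, and $\inf_{t\geq0}\Lambda_t>0$.

(ii) The fixed points in $\mathcal P_*$ are the measures $\pi_Q$ with $Q$ a critical point of $\phi$. For each $\mu\in\mathcal P_*$ there is one such $Q$ with $\mathcal H(\Phi_t\mu|\pi_Q)\to0$. The convergence is exponentially fast if $\nabla^2\phi(Q)$ is nonsingular.

(iii) The fixed point $\pi_Q$ is stable if and only if $Q$ is a local maximum of $\phi$.

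Write $Q(q)$ for the element of $\mathcal Q$ whose off-diagonal entries all equal $q$. A *sign image* of $Q$ is a matrix $(\varepsilon^i\varepsilon^lQ_{il})$ with $\varepsilon\in\mathcal E^M$. When $h=0$, passing to a sign image does not change $\phi$. Our main result is the following.

**Theorem 2.2.** Let $Q$ be a critical point of $\phi$ with $\nabla^2\phi(Q)\le0$. This holds in particular if $\pi_Q$ is stable.

(i) If $h=0$, then $Q$ is a sign image of $Q(q)$ for some $q\ge0$.

(ii) For any $h$, if the entries of $Q$ are non-negative, then $Q=Q(q)$ for some $q\ge0$.

To list the stable states at zero field, let $M\ge2$ and define
$$\omega(z)=\frac{\int e^{-x^2/2z}\cosh^Mx\,\tanh^2x\,dx}{\int e^{-x^2/2z}\cosh^Mx\,dx},\qquad \beta_M^2=\inf_{z>0}\frac z{\omega(z)}. \tag{2.2}$$
For $\beta>\beta_M$, let $q_\beta$ be the largest solution of $q=\omega(\beta^2q)$.

**Theorem 2.3.** Let $h=0$ and $M\ge2$. The complete list of stable fixed points is:

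- $\pi_I$, when $\beta<1$, and also when $\beta=1$ and $M=2$;
- the $2^{M-1}$ measures $\pi_Q$ with $Q$ a sign image of $Q(q_\beta)$, when $\beta>\beta_M$.

If $\beta<\beta_M$, every trajectory in $\mathcal P_*$ converges exponentially fast to $\pi_I$.

For $M=2$ we have $\beta_2=1$, and $q_\beta\to0$ as $\beta\downarrow1$. For $M\ge3$ we have $\beta_M<1$, and $q_\beta$ has a positive limit as $\beta\downarrow\beta_M$. Moreover
$$\lim_{M\to\infty}M\beta_M^2=\min_{x>0}\frac{x}{\tanh^3x}\approx2.017 .$$

### 2.2 The refreshed spin system

Let $\mathbf J$ be a symmetric $N\times N$ matrix, and let $G^{i,j}=\sum_kJ^{jk}\sigma^{i,k}$ be the field at site $j$ in replica $i$. Write $\sigma^j\in\mathcal E^M$ and $G^j\in\mathbb R^M$ for the spins and fields at site $j$. Spin $(i,k)$ flips at rate $c_i(\sigma^k,G^k)$. Immediately before each flip we make the replacement
$$\mathbf J\ \longmapsto\ \mathbf J+P^\perp(\tilde{\mathbf J}-\mathbf J)P^\perp. \tag{2.3}$$
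Here $P=I-P^\perp$ is the orthogonal projection onto the span of the $M$ current spin configurations. The matrix $\tilde{\mathbf J}$ is a fresh centered Gaussian matrix with
$$\mathbb E[\tilde J^{jk}\tilde J^{j'k'}]=N^{-1}(\delta_{jj'}\delta_{kk'}+\delta_{jk'}\delta_{kj'}).$$
The replacement leaves all fields unchanged, and it samples the SK connections conditionally on those fields. Let $\hat\mu^N_t=N^{-1}\sum_j\delta_{(\sigma^j_t,G^j_t)}$.

**Theorem 2.4.** Suppose that $d_W(\hat\mu_0^N,\mu)\to0$ in probability for some $\mu\in\mathcal P_*$, and that $\sup_N\mathbb E[\hat\mu^N_0(|x|^2)]<\infty$. Then for every $T>0$,
$$\sup_{t\le T}d_W(\hat\mu^N_t,\Phi_t\mu)\to0\quad\text{in probability.}$$

**Remark 2.5.** Fixed points with broken replica symmetry do exist. For $h=0$, a direct sum of critical points is a critical point. For example, when $M=4$ and $\beta>1$ one can take two $2\times2$ blocks with overlap $q=\tanh(\beta^2q)>0$. Theorem 2.2 shows that such states are unstable.

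Some trajectories converge to unstable fixed points, and we do not describe the basins of attraction. Nor do we classify the stable states with negative overlaps when $h\ne0$.

**Remark 2.6.** Theorem 2.1 of [1] (arXiv version) asserts that $\Phi_t$ also describes the system with frozen connections. This fails for $M=1$, $h=0$, $\beta>2$ and large $T$.

Indeed, when $M=1$ we have $K=1$, so the stopping time in [1] plays no role. By Theorem 2.1(ii) above, $\upsilon^{\Phi_t\mu}\to\beta$. With frozen connections, however, $\upsilon^{\hat\mu^N_t}=N^{-1}\sigma_t^T\mathbf J\sigma_t\le\|\mathbf J\|\to2$. The flow in [1] is started from $\hat\mu^N_0$ rather than $\mu$. This makes no difference, because the compactness and uniqueness argument of Section 7 gives $\Phi_t\hat\mu^N_0\to\Phi_t\mu$.

### 2.3 Proof outline

In Section 3 we construct the flow and prove that a free energy decreases along it. In Section 4 we show that the dissipation controls both the distance to a finite-dimensional family of measures and the gradient of $\phi$. The Łojasiewicz inequality then completes the proof of Theorem 2.1. Sections 5 and 6 prove Theorems 2.2 and 2.3, and their arguments are finite-dimensional. Section 7 proves Theorem 2.4.

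## 3 Existence of the Flow and Decay of the Free Energy

We begin with the linear equation in which the matrices in (2.1) are prescribed continuous functions of time, with $K$ invertible and $L_{ii}>0$. Its generator is an Ornstein–Uhlenbeck operator for each $\sigma$, plus a flip operator. All derivatives of the rates are bounded, so the flip operator is bounded in every polynomially weighted Sobolev norm.

The Duhamel series for the forward and backward equations therefore converge in these norms. Both equations preserve the Schwartz class, and the forward evolution is bounded on $L^1((1+|x|^2)dx)$. By duality, weak solutions are unique. The solution is the law of the process that flips at the rates $c_i$ and satisfies
$$dx_t=m_t(\sigma_t,x_t)\,dt+2D_t^{1/2}dW_t. \tag{3.1}$$

**Lemma 3.1.** If $\mu\in\mathcal P$ and $\Lambda^\mu>0$, then (2.1) has a unique solution on some interval $[0,t_0]$. The time $t_0$ depends only on an upper bound for $\mu(|x|^2)$ and a lower bound for $\Lambda^\mu$.

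*Proof.* By Chebyshev's inequality, a bound on the second moment gives a positive lower bound on each $L_{ii}$. Hence the coefficients of (3.1) are Lipschitz functions of $\Theta=(K,L,\kappa,\upsilon)$ on a closed ball around $\Theta^\mu$. For a continuous path $\Theta$ in this ball, let $\mathcal T\Theta$ be the path of the same moments under the linear evolution.

To estimate $\mathcal T$, let the spins flip at unit rate, solve (3.1) along the resulting spin path, and insert the Girsanov weight
$$\mathcal W_t=\exp\Big(\int_0^t\sum_i(1-c_i)\,ds\Big)\prod_{\text{flips }(s,i),\ s\le t}c_i(\sigma_{s-},x_s).$$
For $t\le t_0\le1$ this weight is at most $e^M$. It is Lipschitz in the path $x$, for the supremum norm, with constant $C(1+\text{number of flips})$.

Let $x,x'$ be the solutions for two paths $\Theta,\Theta'$. Conditionally on the flip times, Gronwall's and Doob's inequalities give
$$\big\|\sup_{t\le t_0}|x_t|\big\|_{L^2}\le C,\qquad \big\|\sup_{t\le t_0}|x_t-x'_t|\big\|_{L^2}\le C\sqrt{t_0}\,\|\Theta-\Theta'\|_\infty .$$
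Each entry of $\mathcal T\Theta$ is the weighted expectation of a function $\psi$ with $|\psi|+|\nabla\psi|\le C(1+|x|)$. By Cauchy–Schwarz,
$$\|\mathcal T\Theta-\mathcal T\Theta'\|_\infty\le C\sqrt{t_0}\,\|\Theta-\Theta'\|_\infty ,$$
and likewise $|(\mathcal T\Theta)_t-\Theta^\mu|\le C\sqrt t$. For small $t_0$, the map $\mathcal T$ is therefore a contraction on paths in the ball. The moments of any solution are continuous, remain in the ball by the last bound, and form a fixed point of $\mathcal T$. ∎

Put $S=\mathbb E[xx^T]$ and $y=x-KB\sigma$. Then $\mathbb E[y\sigma^T]=0$ and $m=-2LHy-2\kappa H\sigma$. Itô's formula gives
$$\dot K=-2(L+L^T)+4D,\qquad \dot\upsilon=-2(\kappa+\kappa^T). \tag{3.2}$$
In particular $\upsilon$ stays symmetric if it starts so, and we assume this from now on. With $\Sigma=\mathbb E[yy^T]=S-\upsilon H\upsilon$, we also have
$$\dot S=\mathbb E[mx^T+xm^T]+4D,\qquad \mathbb E[mx^T]=-2LH\Sigma-2\kappa H\upsilon. \tag{3.3}$$

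For $\mu\in\mathcal P_*$ with density $p$ and spin marginal $\nu$, let $g=\nu\otimes\mathcal N(KB\sigma,K)$. We use the same letter for the density of $g$. Define
$$\mathcal R(\mu)=\mathcal H(\mu|g)+\mathcal H(\nu|\nu_K)+\tfrac14\big|K^{1/2}(B-\beta I)K^{1/2}\big|^2,\qquad F(\mu)=\mathcal R(\mu)-\phi(K). \tag{3.4}$$
We call $F$ the free energy. Expanding the three terms of $\mathcal R$ gives
$$F=\int p\log p+\tfrac12\log\det(2\pi K)+\tfrac12\operatorname{tr}(HS)-\tfrac14\operatorname{tr}(H\upsilon H\upsilon)-\tfrac\beta2\operatorname{tr}\upsilon-\beta h\sum_i\mathbb E[\sigma^i]. \tag{3.5}$$
The dissipation is $\mathcal D=\mathcal J+2\sum_iL_{ii}\mathcal I_i$, where
$$\mathcal J=\sum_i\int\Big(\sqrt{c_ip}-\sqrt{(c_ip)^{[i]}}\Big)^2,\qquad \mathcal I_i=\int\frac{\big(\partial_ip+(Hy)_i\,p\big)^2}{p}.$$

**Lemma 3.2.** A solution started in $\mathcal P_*$ stays in $\mathcal P_*$. For all $s\le t$ in its interval of existence,
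$$F(\xi_t)+\int_s^t\mathcal D(\xi_r)\,dr\le F(\xi_s).$$

*Proof.* We first show that the linear equation satisfies, in time-integrated form,
$$\frac d{dt}\int p\log p\le-2\sum_iL_{ii}\int\frac{(\partial_ip)^2}p+2\operatorname{tr}(LH)-\mathcal J-2\beta\sum_i\mathbb E[c_i\sigma^i(x^i+h)]. \tag{3.6}$$
For Schwartz data, test the equation against $\log(p+\epsilon)$ and let $\epsilon\downarrow0$. The diffusion gives the first term, by monotone convergence. The drift gives $-\nabla\cdot m=2\operatorname{tr}(LH)$.

The flip integrands $c_ip\log\frac{p^{[i]}+\epsilon}{p+\epsilon}$ are bounded above by $p^{[i]}$. By Fatou's lemma, the flips contribute at most $\sum_i\int c_ip\log(p^{[i]}/p)$. Since $\log(c_i^{[i]}/c_i)=2\beta\sigma^i(x^i+h)$, this equals
$$\sum_i\int c_ip\log\frac{(c_ip)^{[i]}}{c_ip}-2\beta\sum_i\mathbb E[c_i\sigma^i(x^i+h)].$$
The inequality $\log r\le2(\sqrt r-1)$ bounds the first sum by $-\mathcal J$.

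For general data of finite entropy, truncate and mollify. This gives Schwartz densities that converge in $L^1((1+|x|^2)dx)$, with converging entropies. The solutions converge in the same space. The integrated form of (3.6) passes to the limit, by lower semicontinuity of the entropy and the Fisher information.

The remaining terms of (3.5) are differentiated using (3.2), (3.3) and $HSH=H\Sigma H+BKB$:
$$\begin{aligned}
\tfrac12\tfrac d{dt}\log\det K&=-2\operatorname{tr}(HL)+2\operatorname{tr}(HD),\\
\tfrac12\tfrac d{dt}\operatorname{tr}(HS)&=2\operatorname{tr}\big(BKB(L-D)\big)-2\operatorname{tr}(B\kappa)+2\operatorname{tr}(HD)-2\operatorname{tr}(H\Sigma HD),\\
-\tfrac14\tfrac d{dt}\operatorname{tr}(H\upsilon H\upsilon)&=-2\operatorname{tr}\big(BKB(L-D)\big)+2\operatorname{tr}(B\kappa),\\
-\tfrac d{dt}\Big(\tfrac\beta2\operatorname{tr}\upsilon+\beta h\sum_i\mathbb E[\sigma^i]\Big)&=2\beta\sum_i\mathbb E[c_i\sigma^i(x^i+h)].
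\end{aligned}$$
When these are added to (3.6), the right side becomes
$$-\mathcal J-2\sum_iL_{ii}\Big\{\int\frac{(\partial_ip)^2}p-2H_{ii}+(H\Sigma H)_{ii}\Big\}.$$
An integration by parts shows that the expression in braces is $\mathcal I_i$. ∎

*Proof of Theorem 2.1(i).* Suppose that $F(\mu)\le F_0$. The function $\phi$ is bounded on the set of overlap matrices, so Lemma 3.2 bounds $\mathcal R(\xi_t)$ by a constant. In this paragraph constants depend only on $F_0,\beta,h,M$. The entropy inequality gives
$$\tfrac14\mathbb E[y^THy]\le\mathcal H(\xi_t|g)+\tfrac M2\log2\le C .$$
Since $K\le MI$, it follows that $\mathbb E|y|^2\le C$. Also $\mathbb E|KB\sigma|^2\le M|K^{1/2}BK^{1/2}|^2\le C$. Hence $\mathbb E|x|^2\le C$, and $L_{ii}\ge d$ for some constant $d>0$.

For a unit vector $a$, put $u_t=a^TK_ta$. By (3.2) and Cauchy–Schwarz,
$$\dot u_t=4a^TDa-4a^TLa\ge4d-4\sqrt{Mu_t}.$$
Thus $\Lambda_t\ge\min\{\Lambda_0,d^2/M\}$. Lemma 3.1 can now be iterated with a fixed time step. ∎

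## 4 Convergence and Stability

This section completes the proof of Theorem 2.1. Fix $F_0$ and $\lambda>0$, and let
$$\mathcal S=\{\mu\in\mathcal P_*:F(\mu)\le F_0,\ \Lambda^\mu\ge\lambda\}.$$
By Section 3, every trajectory lies in such a set, with $F_0$ and $\lambda$ depending only on bounds for the initial values of $F$ and $\Lambda$. On $\mathcal S$ the quantities $\mathcal R$, $H$, $B$, $\mathbb E|x|^2$ and $1/L_{ii}$ are bounded. Constants below may depend on $\mathcal S$. We regard $\dot K$ as the function of $\mu$ given by (3.2).

**Lemma 4.1.** On $\mathcal S$ we have $\mathcal R+|\nabla\phi(K)|^2+|\dot K|^2\le C\mathcal D$.

*Proof.* The left side is bounded, so we may assume that $\mathcal D$ is smaller than a constant of our choice. Cauchy–Schwarz gives $\|c_ip-(c_ip)^{[i]}\|_{L^1}\le2\sqrt{\mathcal J}$. This bounds $\dot K$, because
$$\dot K=\tfrac12\sum_i\int\big(c_ip-(c_ip)^{[i]}\big)\big(\sigma[i]\sigma[i]^T-\sigma\sigma^T\big).$$
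The Gaussian logarithmic Sobolev inequality [11], applied for each $\sigma$, gives
$$\mathcal H(\mu|g)\le\tfrac M2\sum_i\mathcal I_i\le C\mathcal D.$$
By Pinsker's inequality, it follows that
$$\|c_ig-(c_ig)^{[i]}\|_{L^1}\le C\sqrt{\mathcal D}. \tag{4.1}$$

For $|x|\le1$ we have $C^{-1}\nu(\sigma)\le c_ig(\sigma,x)\le C\nu(\sigma)$. So (4.1) implies $\nu(\sigma)\le C\nu(\sigma[i])+C\sqrt{\mathcal D}$. Some $\sigma$ has mass at least $2^{-M}$. If $\mathcal D$ is small, it follows that $\min\nu\ge C^{-1}$.

The logarithm is Lipschitz away from zero. Hence, by (4.1), the function
$$\log\frac{c_ig}{(c_ig)^{[i]}}=2\sigma^i\big((B-\beta I)x\big)_i+\rho(\sigma)-\rho(\sigma[i])$$
has $L^1$ norm at most $C\sqrt{\mathcal D}$ on the unit ball. Here
$$\rho(\sigma)=\log\nu(\sigma)-\tfrac12\sigma^TBKB\sigma-\beta h\sum_l\sigma^l .$$
That function is affine in $x$, so its coefficients are $O(\sqrt{\mathcal D})$. Thus $|B-\beta I|\le C\sqrt{\mathcal D}$, and $\rho$ is constant up to an error $O(\sqrt{\mathcal D})$.

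Together these give $|\nu-\nu_K|\le C\sqrt{\mathcal D}$. Finally, $\mathcal H(\nu|\nu_K)\le C|\nu-\nu_K|^2$ and $|\nabla\phi(K)|\le C|\nu-\nu_K|$. ∎

Let $Q$ be a critical point. For $\mu\in\mathcal P_*$,
$$\mathcal H(\mu|\pi_Q)=\mathcal H(\mu|g)+\mathcal H(\nu|\nu_K)+\mathbb E^\mu\log\frac{d\big(\nu_K\otimes\mathcal N(KB\sigma,K)\big)}{d\pi_Q}.$$
The last logarithm is a quadratic polynomial in $x$. Its coefficients are $O(|K-Q|+|B-\beta I|)$ when $H$ and $B$ are bounded. Therefore, on $\mathcal S$,
$$\mathcal H(\mu|\pi_Q)\le C\big(\sqrt{\mathcal R}+|K-Q|\big). \tag{4.2}$$

Conversely, suppose that $\mathcal H(\mu|\pi_Q)\to0$. Then $\mu\to\pi_Q$ in total variation, with bounded second moments. Hence $K\to Q$ and $B\to\beta I$, and the same identity shows that $\mathcal R\to0$.

Since $\phi$ is real analytic, the Łojasiewicz inequality [12] provides a closed ball $U\subset\mathcal Q$ centered at $Q$ and an exponent $\vartheta\in[\frac12,1)$ such that
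$$|\phi(K)-\phi(Q)|^\vartheta\le C|\nabla\phi(K)|\qquad\text{for }K\in U. \tag{4.3}$$
One can take $\vartheta=\frac12$ if the Hessian is nonsingular. We use (4.3) in the way that is standard for gradient systems [13].

**Lemma 4.2.** Let $\xi$ be a trajectory in $\mathcal S$, and put $e_r=F(\xi_r)+\phi(Q)$. Suppose that $K_r\in U$ and $e_r\ge0$ for $r\in[s,t]$. Then $e_r^{2\vartheta}\le C\mathcal D(\xi_r)$ on this interval, and
$$|K_t-K_s|\le Ce_s^{1-\vartheta}.$$

*Proof.* We have $e=\mathcal R+\phi(Q)-\phi(K)$, and $\mathcal R$ is bounded. So the first claim follows from (4.3) and Lemma 4.1. By Lemma 3.2, $e$ is non-increasing and $-\dot e\ge\mathcal D$ almost everywhere. Almost everywhere on $\{e>0\}$,
$$-\tfrac d{dr}e^{1-\vartheta}\ge(1-\vartheta)e^{-\vartheta}\mathcal D\ge C^{-1}\sqrt{\mathcal D}\ge C^{-1}|\dot K| .$$
After $e$ reaches zero, $\mathcal D$ vanishes almost everywhere and $K$ is constant. Integrating gives the second claim. ∎

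*Proof of Theorem 2.1(ii).* A fixed point has $\mathcal D=0$. By Lemma 4.1, $K$ is critical and $\mathcal R=0$, so the fixed point is $\pi_K$.

Conversely, let $Q$ be critical. The density of $\pi_Q$ is proportional to
$$\exp\Big(-\tfrac12x^TQ^{-1}x+\beta\sum_i\sigma^i(x^i+h)\Big).$$
Given $x$, the spins are independent and $\mathbb E[c_i\sigma^i|x]=0$. Hence $\kappa=0$, $L=D$ and $m=-2DQ^{-1}(x-\beta Q\sigma)$. The flips and the drift-diffusion then each preserve $\pi_Q$.

Now take any trajectory. Since $F$ is bounded below, there are times $t_n\to\infty$ with $\mathcal D(\xi_{t_n})\to0$, along which $K_{t_n}$ has a limit $Q$. By Lemma 4.1, $Q$ is critical and $F(\xi_t)\downarrow-\phi(Q)$. Thus $e_t\downarrow0$.

For large $n$, Lemma 4.2 prevents $K_t$ from reaching the boundary of $U$ after time $t_n$. It then gives $|K_t-Q|\le Ce_t^{1-\vartheta}$ for all large $t$. Consequently $\mathcal R(\xi_t)=e_t+\phi(K_t)-\phi(Q)\to0$, and (4.2) gives convergence. If $\vartheta=\frac12$, then $e\le C\mathcal D$, so $e_t$ decays exponentially, and so do all of these quantities. ∎

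*Proof of Theorem 2.1(iii).* Let $Q$ be a local maximum, and shrink $U$ so that $\phi\le\phi(Q)$ on $U$. While $K_t\in U$ we have $0\le\mathcal R(\xi_t)\le e_t\le e_0$. If $\mathcal H(\mu|\pi_Q)$ is small, then so are $e_0$ and $|K_0-Q|$. By Lemma 4.2, $K_t$ stays close to $Q$ for all time. Stability follows from (4.2).

Suppose instead that there are $Q_n\to Q$ with $\phi(Q_n)>\phi(Q)$. Let $K_n$ be the overlap matrix of $\nu_{Q_n}$, and put $\mu_n=\nu_{Q_n}\otimes\mathcal N(\beta K_n\sigma,K_n)$. Then $\mu_n\in\mathcal P_*$ and $\mathcal H(\mu_n|\pi_Q)\to0$. By (3.4),
$$F(\mu_n)=\mathcal H(\nu_{Q_n}|\nu_{K_n})-\phi(K_n)=-\phi(Q_n)-\tfrac{\beta^2}4|Q_n-K_n|^2<-\phi(Q).$$
So the trajectory from $\mu_n$ converges to some $\pi_{Q'}$ with $\phi(Q')>\phi(Q)$. By (4.3), no such critical point lies in $U$. Pinsker's inequality now shows that $\pi_Q$ is not stable. ∎

## 5 Replica Symmetry of the Stable Fixed Points

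This section proves Theorem 2.2. The claim is trivial for $M\le2$, so let $M\ge3$. Write $b=\beta^2$ and $\langle\cdot\rangle=\mathbb E^{\nu_Q}$.

We use two forms of Griffiths' inequalities [14], for Ising systems with weights $\exp(\sum_EJ_E\sigma_E)$, where $\sigma_E=\prod_{i\in E}\sigma^i$.

- **(G1)** If every $J_E\ge0$, then $\operatorname{Cov}(\sigma_E,\sigma_{E'})\ge0$ for all $E,E'$.
- **(G2)** If $|J'_E|\le J_E$ for every $E$, then $|\langle\sigma_E\rangle_{J'}|\le\langle\sigma_E\rangle_J$ for every $E$.

A direction in $\mathcal Q$ is an array $A=(A_{il})_{i<l}$. Put $O_A=\sum_{i<l}A_{il}\sigma^i\sigma^l$ and $\|A\|^2=\sum_{i<l}A_{il}^2$. The second derivative of $\phi$ in the direction $A$ is
$$b\big(b\operatorname{Var}(O_A)-\|A\|^2\big). \tag{5.1}$$
Consider the quadratic form $\Gamma(A)=b\langle O_A^2\rangle-\|A\|^2$. Under the hypothesis of Theorem 2.2,
$$\Gamma(A)\le0\quad\text{whenever }\langle O_A\rangle=0. \tag{5.2}$$
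In particular, $\Gamma$ cannot be positive definite on a two-dimensional subspace.

Fix two replicas, say $1$ and $2$. Define
$$\tau=(\sigma^3,\dots,\sigma^M),\qquad u_\pm=(Q_{1l}\pm Q_{2l})_{l\ge3},\qquad \Omega_\pm=\{\sigma^2=\pm\sigma^1\}.$$
For $v\in\mathbb R^{M-2}$, let $A^\pm(v)$ be the direction whose observable is $(\sigma^1\pm\sigma^2)\,v\cdot\tau$. This observable is supported on $\Omega_\pm$, and $\|A^\pm(v)\|^2=2|v|^2$.

The directions $A^+(v)$ and $A^-(v')$ are orthogonal for $\|\cdot\|$, and their observables have disjoint supports. They are therefore orthogonal for $\Gamma$. By (5.2),
$$\Gamma(A^+(v))\text{ and }\Gamma(A^-(v'))\text{ cannot both be positive.} \tag{5.3}$$

**Lemma 5.1.** Let $Q$ be a critical point. If $u_-\ne0$, then $\Gamma(A^-(u_-))>0$. If $h=0$ and $u_+\ne0$, then $\Gamma(A^+(u_+))>0$.

*Proof.* In either case put $Y=b\,u_\pm\cdot\tau$ and $X=\sigma^1Y$. The external field contributes $\beta h(\sigma^1+\sigma^2)$ to the exponent, and in both cases this vanishes on $\Omega_\pm$. So on that event $\nu_Q$ has the form $w(\tau)e^X$, where $w>0$ does not depend on $\sigma^1$.

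The observable of $A^\pm(u_\pm)$ is $2b^{-1}X\mathbf 1_{\Omega_\pm}$. Since $Q$ is critical, its mean is $|u_\pm|^2$. Hence
$$\Gamma(A^\pm(u_\pm))=\frac4b\big\langle(X^2-X)\mathbf 1_{\Omega_\pm}\big\rangle=\frac8b\sum_\tau w(\tau)\big(Y^2\cosh Y-Y\sinh Y\big).$$
The last bracket is positive whenever $Y\ne0$, because $|\tanh Y|<|Y|$. Finally, $Y$ does not vanish identically. ∎

*Proof of Theorem 2.2(i).* By Lemma 5.1 and (5.3), every pair of replicas has $u_+=0$ or $u_-=0$. Thus $|Q_{il}|=|Q_{i'l}|$ for all distinct $i,i',l$. It follows that all off-diagonal entries have the same modulus $q$. If $q=0$ we are done, so assume $q>0$.

Pass to a sign image with $Q_{1l}=q$ for all $l\ge2$. Any two replicas $i,i'\ge2$ then have $u_+\ne0$, and so they have $u_-=0$. Therefore the entries $Q_{il}$ with $2\le i<l$ are all equal. If their value is $q$, we are done. If it is $-q$, reversing the sign of replica $1$ gives $Q(-q)$.

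It remains to exclude $Q=Q(-q)$. Put $s=\sum_{l\ge2}\sigma^l$. Conditioning on $\sigma^2,\dots,\sigma^M$ gives
$$(M-1)q=-\langle\sigma^1s\rangle=\langle s\tanh(bqs)\rangle<bq\langle s^2\rangle=bq(M-1)\big(1-(M-2)q\big).$$
Hence $b>1$. The observable $\sigma^1(\sigma^2-\sigma^3)$ has mean zero, and its direction has $\Gamma=2b(1+q)-2>0$. This contradicts (5.2). ∎

*Proof of Theorem 2.2(ii).* Reversing all spins if necessary, we may take $h\ge0$. Suppose that $u_-\ne0$ for some pair, and let $v$ be the vector of absolute values of the entries of $u_-$. Then $v\le u_+$ entrywise.

Conditioned on $\Omega_+$, the spins $(\sigma^1,\tau)$ form a ferromagnet in which $\sigma^1$ has couplings $bu_+$ and field $2\beta h$. Conditioned on $\Omega_-$, these are replaced by $bu_-$ and $0$, and the other coefficients are unchanged. So (G2) gives
$$\langle(v\cdot\tau)^2\,|\,\Omega_+\rangle\ge\langle(u_-\cdot\tau)^2\,|\,\Omega_-\rangle .$$
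Also $\nu_Q(\Omega_+)-\nu_Q(\Omega_-)=Q_{12}\ge0$. Therefore
$$\Gamma(A^+(v))\ge\Gamma(A^-(u_-))>0,$$
which contradicts (5.3). Thus $u_-=0$ for every pair, and all off-diagonal entries are equal. ∎

## 6 The Bifurcation Diagram at Zero Field

Throughout this section $h=0$. By the Hubbard–Stratonovich transformation, $\omega(z)$ in (2.2) is the correlation $\langle\sigma^1\sigma^2\rangle$ under the weight $\exp(z\sum_{i<l}\sigma^i\sigma^l)$. Put $\chi(z)=\omega(z)/z$. Then $\chi(z)=1+(M-2)z+O(z^2)$ at zero, and $\chi(z)\to0$ at infinity.

For $q>0$, the matrix $Q(q)$ is critical exactly when $b\chi(bq)=1$, and
$$\frac d{dq}\phi(Q(q))=\binom M2bq\big(b\chi(bq)-1\big). \tag{6.1}$$

**Lemma 6.1.** If $M=2$, then $\chi'<0$ on $(0,\infty)$. If $M\ge3$, there is $z_M>0$ such that $\chi'>0$ on $(0,z_M)$ and $\chi'<0$ on $(z_M,\infty)$.

*Proof.* For $M=2$ we have $\chi(z)=\tanh z/z$. Let $M\ge3$, and let $\mathbb E_z$ denote expectation for the density proportional to $e^{-x^2/2z}\cosh^Mx$. Write $t=\tanh x$ and $r=t/x$.

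Apply the integration by parts formula $\mathbb E_z[xf]=z\,\mathbb E_z[f'+Mtf]$ to $f=t^2/x$. This gives
$$\chi(z)=\mathbb E_z[\Psi],\qquad \Psi=2r-r^2+(M-2)t^2r, \tag{6.2}$$
where the even function $\Psi$ does not depend on $z$.

For $x>0$ we have $0<r<1$ and $r'<0$. Differentiating,
$$\Psi'=(-r')(1-r)\big\{(M-2)W-2\big\},\qquad W=\frac{t^2}{1-r}\left(\frac2{\frac{\sinh2x}{2x}-1}-1\right).$$
The factor in parentheses decreases strictly from $+\infty$ to $-1$. The factor $t^2/(1-r)$ is positive and bounded, and it also decreases. Indeed, with $a_k=4^k/(2k)!$,
$$\frac{1-r}{t^2}=\frac{x(\cosh2x+1)-\sinh2x}{x(\cosh2x-1)}=\frac{\sum_{k\ge1}\big(1-\frac2{2k+1}\big)a_kx^{2k}}{\sum_{k\ge1}a_kx^{2k}}.$$
This is an average of an increasing sequence, with weights that shift to larger $k$ as $x$ grows.

So $W$ decreases strictly from $+\infty$ until it reaches zero, and it is negative afterwards. Hence $\Psi$ first increases strictly on $(0,\infty)$ and then decreases strictly.

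We now count sign changes, as in the theory of total positivity [15]. Use $\zeta=-1/2z$ as the parameter, and suppose that $d\chi/d\zeta=0$ at some point. Then $\Psi-\chi$ is orthogonal to $1$ and $x^2$ under $\mathbb E_z$, so it changes sign at least twice on $(0,\infty)$. By the shape of $\Psi$ it does so exactly twice, at points $x_1<x_2$, with signs $-,+,-$. Therefore
$$\frac{d^2\chi}{d\zeta^2}=\mathbb E_z\big[(\Psi-\chi)(x^2-x_1^2)(x^2-x_2^2)\big]<0 .$$
Every critical point of $\chi$ is thus a strict maximum, so there is at most one. The behavior of $\chi$ at zero and infinity shows that there is one. ∎

*Proof of Theorem 2.3.* By Theorems 2.1 and 2.2, it suffices to examine the critical points $Q(q)$ with $q\ge0$. At such a point, the covariance matrix of the products $\sigma^i\sigma^l$ has non-negative entries, by (G1). All its row sums equal $\omega'(bq)$, which is therefore its largest eigenvalue. By (5.1), the Hessian is negative definite exactly when $b\omega'(bq)<1$.

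Suppose first that $q>0$. Then $b\omega'(bq)=1+b^2q\chi'(bq)$, so the condition reads $\chi'(bq)<0$. By Lemma 6.1, there is one such critical point when $\beta>\beta_M$, namely $q_\beta$, and there is none otherwise. At any other positive solution we have $bq\le z_M$. Then (6.1) is negative just to the left of $q$, so the point is not a local maximum.

At $q=0$ the condition reads $b<1$. If $b>1$, or if $b=1$ and $M\ge3$, then (6.1) is positive for small $q>0$. If $b=1$ and $M=2$, then $\phi$ decreases in $|q|$. This proves the list. The statements about $\beta_2$, the inequality $\beta_M<1$ and the limits of $q_\beta$ follow from Lemma 6.1.

Next, let $Q$ be any critical point, and put $q^*=\max_{i\ne l}|Q_{il}|$. By (G2), $q^*\le\omega(bq^*)$. If $\beta<\beta_M$, this forces $Q=I$. The Hessian there is nonsingular, since $\beta<1$, so Theorem 2.1(ii) gives exponential convergence.

Finally, (6.2) gives
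$$\beta_M^{-2}=\sup\chi\le1+M\max_{x>0}\frac{\tanh^3x}{x}.$$
For the reverse bound, fix $x_0>0$ and take $z=x_0/(M\tanh x_0)$. As $M\to\infty$, the measure $\mathbb E_z$ concentrates at $\pm x_0$, by Laplace's method. Hence $\chi(z)/M\to\tanh^3x_0/x_0$. ∎

## 7 The Large $N$ Limit of the Refreshed System

This section proves Theorem 2.4. The computation of the drift is the Gaussian conditioning of [1, Section 7]. For the refreshed system that computation is exact at every flip, so a martingale argument suffices.

Let $\lambda=\inf_t\Lambda^{\Phi_t\mu}$, which is positive by Theorem 2.1. Put $V_t=\hat\mu^N_t(|x|^2)$, fix $R>0$, and define
$$\theta_N=T\wedge\inf\{t:\Lambda^{\hat\mu^N_t}<\lambda/2\text{ or }V_t>R\}.$$
All matrices below are evaluated at $\hat\mu^N_t$, with $t<\theta_N$.

We have $P^{jk}=N^{-1}(\sigma^j)^TH\sigma^k$ and $\mathbf J-P^\perp\mathbf JP^\perp=\mathbf JP+P\mathbf J-P\mathbf JP$. The refreshed matrix (2.3) therefore has entries $N^{-1}w^{jk}+Z^{jk}$, where $Z=P^\perp\tilde{\mathbf J}P^\perp$ and
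$$w^{jk}=(G^j)^TH\sigma^k+(\sigma^j)^THG^k-(\sigma^j)^TB\sigma^k .$$
We use three facts, with constants that do not depend on $R$:

- $|w^{jk}|\le C(V^{1/2}+|G^j|+|G^k|)$;
- each column of $Z$ is centered Gaussian, with covariance at most $2N^{-1}I$;
- $\operatorname{Var}Z^{jk}=N^{-1}+O(N^{-2})$ for $j\ne k$, because $P^{jk}=O(N^{-1})$ for all $j,k$.

A flip of spin $(i,k)$ adds $-2\sigma^{i,k}(N^{-1}w^{jk}+Z^{jk})$ to $G^{i,j}$, for every $j$.

*Second moments.* By the first two facts, the drift of $V$ is at most $C(1+V)$. So $e^{-Ct}(1+V_t)$, stopped at $\theta_N$, is a supermartingale. For every $R'>0$,
$$\mathbb P\Big(\sup_{t\le\theta_N}V_t>R'\Big)\le C_T/R', \tag{7.1}$$
where $C_T$ does not depend on $N$ or $R$.

*Test functions.* From now on constants may depend on $R$. Let $f$ be a Schwartz function, and consider a flip of $(i,k)$. For $j\ne k$, Taylor's theorem shows that the mean change in $f(\sigma^j,G^j)$ is
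$$-\frac2N\sigma^{i,k}w^{jk}\,\partial_if+\frac2N\partial_i^2f+O\big(N^{-2}|w^{jk}|^2+N^{-3/2}\big).$$
At site $k$ the mean change is $f^{[i]}-f+O(N^{-1}|w^{kk}|+N^{-1/2})$.

The definitions of $L$ and $\kappa$ give the exact identity
$$-\frac2N\sum_kc_i(\sigma^k,G^k)\,\sigma^{i,k}w^{jk}=m^i(\sigma^j,G^j).$$
Also $N^{-2}\sum_{j,k}|w^{jk}|^2\le C$. Summing over the flips, we find that the drift of $\hat\mu^N(f)$ is $\hat\mu^N(\mathcal L^{\hat\mu^N}f)+O(N^{-1/2})$.

The jump of $N\hat\mu^N(f)$ at this flip has modulus at most
$$C(1+|G^k|)+2\Big|\sum_{j\ne k}\partial_if(\sigma^j,G^j)Z^{jk}\Big|+C\sum_j(Z^{jk})^2 .$$
Its second moment is therefore at most $C(1+|G^k|^2)$. Hence the martingale part of $\hat\mu^N_{t\wedge\theta_N}(f)$ has expected quadratic variation $O(N^{-1})$.

*Passage to the limit.* Sets with bounded second moment are compact for $d_W$, so (7.1) gives compact containment. Each $\hat\mu^N_{t\wedge\theta_N}(f)$ has bounded drift and a vanishing martingale part. By Jakubowski's criterion [16], the pairs $(\hat\mu^N_{\cdot\wedge\theta_N},\theta_N)$ are tight, and every limit $(\xi,\theta)$ has continuous paths.

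The map $\xi\mapsto\xi(\mathcal L^\xi f)$ is $d_W$-continuous on $\{\Lambda\ge\lambda/2\}$. So $\xi$ solves (2.1) on $[0,\theta]$, starting from $\mu$. By Lemma 3.1 it equals $\Phi_t\mu$ there. Thus
$$\sup_{t\le\theta_N}d_W(\hat\mu^N_t,\Phi_t\mu)\to0\quad\text{in probability.}$$
In particular, the probability that $\Lambda^{\hat\mu^N_{\theta_N}}<\lambda/2$ tends to zero. By (7.1), $\limsup_N\mathbb P(\theta_N<T)\le C_T/R$. Letting $R\to\infty$ proves Theorem 2.4. ∎
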